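\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumitem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\oRs}{\overline{\mathcal{R}}_s}
\newcommand{\hK}{\hat{K}}
\newcommand{\hA}{\hat{A}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Explicit Parametrization\\ of Closed Loops for Distributed Systems\\ with Decoupled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the state-feedback design problem for networks of linear time-invariant subsystems that are decoupled in open loop. For subsystems in a shifted controllable-canonical form, Jensen and Bamieh described all stabilized closed loops by explicit formulas in one free parameter. Their proof applies a back-stepping recursion to the affine constraint of System Level Synthesis. We give a direct proof that needs neither the recursion nor the System Level Synthesis theorem. The formulas are what one obtains by subtracting from the controller a static gain that places every pole at $-1$, and the free parameter is the closed-loop map to the remaining part of the input. One computation covers a single subsystem, finite spatially-varying networks, and spatially-invariant networks of finite or infinite extent. In the infinite case stability is understood entry by entry, as in the original theorem.
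\end{abstract}

\section{Introduction}

We are concerned with linear time-invariant state feedback for a plant made of many subsystems, each with a local controller that communicates over a limited range. Sparsity constraints on the controller are in general not convex in the closed loop. System Level Synthesis (SLS) \cite{wang} constrains instead the closed-loop mappings from disturbance to state and to input, and characterizes the achievable mappings as the stable, strictly proper solutions of an affine equation.

For decoupled subsystems in a canonical form, Jensen and Bamieh \cite{jb} solved this equation in closed form. Their main theorem\footnote{Theorem 5.3 of \cite{jb}, with its network versions, Theorems 5.4 and 6.2. We use the numbering of the arXiv version.} states that a controller is stabilizing exactly when its closed loops can be written as
\[
\Phi^x = F\theta + L, \qquad \Phi^u = \chi\theta+\eta ,
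\]
where $F,L,\chi,\eta$ are explicit and act site by site, and $\theta$ is stable and strictly proper. Sparsity of the closed loops thus becomes sparsity of $\theta$.

The proof in \cite{jb} starts from the SLS theorem. It eliminates the block rows of $\Phi^x$ by back-stepping, solves for $\Phi^u$ one block column at a time, and extracts $\theta$ from a case analysis of strict properness. Off-diagonal blocks of a network require a second version of the recursion, and first-order subsystems are treated separately by interpolation. We know of no other proof of these formulas in the literature.

The main contribution of this note is the observation that the parameter is
\[
\theta=\Phi^u-\hK\Phi^x ,
\]
where the \emph{constant} gain $\hK$ lists the coefficients of the canonical form. With this $\theta$, the two formulas are a rearrangement of the definition of the closed loop, and they hold for \emph{every} controller. The stability criterion can then be read off. The proof is self-contained and has no recursion and no case analysis.

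Working around a fixed stabilizing gain is an old idea, and we do not claim it. It underlies the state-space form \cite{nett} of the Youla parametrization \cite{youla} and the descriptions of dynamic $\mathcal{H}_2$-optimal state feedbacks in \cite{rotea,chen}. Closest to our computation are the discrete-time disturbance-action policies of Agarwal \emph{et al.} \cite{agarwal}. To approximate a static gain $K$, they use what is, in our notation, the truncated impulse response of $(K-\hK)\Phi^x$. A recent account of such constructions is \cite{tutorial}. Lemma~\ref{lem:main} below is a version of this known device, which we prove in full. What we add is that the parametrization of \cite{jb} is an instance of it, with the same $\theta$.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:setup} defines the closed loops. Section~\ref{sec:lemma} carries out the change of input, and Section~\ref{sec:nth} deduces the main theorem and its spatially-invariant version. Section~\ref{sec:varying} treats spatially-varying networks.

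\section{Notation \& Preliminaries}\label{sec:notation}

As in \cite{jb}, $\oRs$ is the set of strictly proper rational matrices whose poles all have negative real part. It is closed under sums, products, and multiplication by constant matrices. Coefficients may be real or complex. A matrix is \emph{Hurwitz} if its eigenvalues have negative real part.

Sites are indexed by $\G=\Z_N$ or $\G=\Z$, and $H_{ij}$ is the block of a system $H$ from site $j$ to site $i$. The system is \emph{spatially-invariant} if it commutes with the spatial shift, so that $H_{ij}=H_{i-j}$ for a \emph{kernel} $\{H_n\}_{n\in\G}$. Sums, products and inverses of such systems commute with the shift whenever they exist. For spatially-invariant $H$, the notation $H\in\oRs$ means that every $H_n\in\oRs$. We say that $H$ has \emph{band size} $M\ge0$ if $H_n=0$ for $|n|>M$, with distance taken around the circle on $\Z_N$.

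A system of band size zero is \emph{pointwise}, and we identify it with its kernel entry at $0$. If $D$ is pointwise, then
\begin{equation}\label{eq:pointwise}
(DH)_n = D H_n .
\end{equation}
Such products raise no question of convergence, even on $\Z$.

A system is \emph{proper} if it is analytic and bounded in the $\ell^2$ operator norm on some half-plane ${\rm Re}(s)>c$. For finite rational matrices this is the usual notion.

\section{Problem Formulation}\label{sec:setup}

The plant and the controller are
\begin{equation}\label{eq:plant}
\dot x = Ax+B_1w+Bu, \qquad u=Kx,
\end{equation}
where $B$ is the matrix called $B_2$ in \cite{jb}. There are two settings:
\begin{enumerate}[label=\roman*)]
\item $A$ and $B$ are finite matrices;
\item $A$ and $B$ are constant pointwise operators over $\G$, and $K$ is spatially-invariant.
\end{enumerate}
The \emph{closed-loop mappings} from $B_1w$ to $x$ and to $u$ are
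\begin{equation}\label{eq:cl}
\Phi^x := (sI-A-BK)^{-1}, \qquad \Phi^u:=K\Phi^x .
\end{equation}
In finite dimensions $K$ is a proper rational matrix, and the inverse always exists. For $\G=\Z$ we admit any spatially-invariant $K$ for which the mappings \eqref{eq:cl} exist; its kernel need not be rational. Stability is defined exactly as in \cite[Sec.~III-A]{jb}.

\begin{defn}
The controller $K$ is \emph{stabilizing} if $\Phi^x\in\oRs$ and $\Phi^u\in\oRs$.
\end{defn}

\section{Closed-Loop Parametrization: A Change of Input}\label{sec:lemma}

Fix a static stabilizing gain $\hK$ and write $u=\hK x+v$. Seen from the new input $v$, the plant is stable. We take as parameter the closed-loop map from $B_1w$ to $v$. In setting (ii), $\hK$ is understood to be pointwise and $\theta$ to be spatially-invariant.

\begin{lem}\label{lem:main}
Let $\hK$ be a constant gain such that $\hA:=A+B\hK$ is Hurwitz, and set
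\begin{equation}\label{eq:factors}
\begin{aligned}
L&:=(sI-\hA)^{-1}, & F&:=LB,\\
\eta&:=\hK L, & \chi&:=I+\hK F .
\end{aligned}
\end{equation}
\begin{enumerate}[label=\alph*)]
\item A controller $K$ is stabilizing if and only if
\begin{equation}\label{eq:param}
\Phi^x=F\theta+L,\qquad \Phi^u=\chi\theta+\eta
\end{equation}
for some $\theta\in\oRs$. The parameter is unique, and equals $\Phi^u-\hK\Phi^x$.
\item Every $\theta\in\oRs$ for which $s\theta$ is proper is the parameter of a proper stabilizing controller.
\end{enumerate}
\end{lem}

The condition on $s\theta$ is automatic in finite dimensions. It is also automatic on $\Z$ when $\theta$ has finite band size, since $\|\theta(s)\|\le\sum_n\|\theta_n(s)\|$.

\begin{IEEEproof}
a) By \eqref{eq:factors}, the equations \eqref{eq:param} are equivalent to
\begin{equation}\label{eq:short}
\Phi^x=L(I+B\theta),\qquad \Phi^u=\hK\Phi^x+\theta .
\end{equation}
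The second says that $\theta=(K-\hK)\Phi^x$. With this $\theta$ the first holds for every $K$, because
\begin{equation}\label{eq:key}
(sI-\hA)\Phi^x-B\theta=(sI-A-BK)\Phi^x=I .
\end{equation}
Now $L\in\oRs$, and $B$ and $\hK$ are constant; in setting (ii) all three are pointwise. So \eqref{eq:short} shows that $\theta\in\oRs$ if and only if $\Phi^x,\Phi^u\in\oRs$.

b) Since $s\theta$ is proper, $\|B\theta(s)\|\le\frac12$ on a right half-plane, and $I+B\theta$ has a proper inverse. Hence
\[
K:=\hK+\theta\,(I+B\theta)^{-1}(sI-\hA)
\]
is proper. It is rational in finite dimensions and spatially-invariant in setting (ii). Moreover,
\begin{align*}
sI-A-BK&=\big[I-B\theta(I+B\theta)^{-1}\big](sI-\hA)\\
&=(I+B\theta)^{-1}(sI-\hA).
\end{align*}
Thus $\Phi^x=L(I+B\theta)$ and $(K-\hK)\Phi^x=\theta$, which is \eqref{eq:short}. By (a), $K$ is stabilizing.
\end{IEEEproof}

\begin{rem}
The theorems of \cite{jb}, as stated, need only part (a). Part (b) justifies using $\theta$ as a free design variable. Its hypothesis is necessary: if $K$ is proper, then so is $s\theta=(K-\hK)\big(I-(A+BK)/s\big)^{-1}$.
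\end{rem}

\begin{exmp}
Let $\dot x_n=ax_n+w_n+u_n$ for $n\in\G$, and let ${\rm Re}(p)>0$. The gain $\hK=-(a+p)I$ gives $\hA=-pI$, and \eqref{eq:param} reads
\[
\Phi^x=\frac{\theta+I}{s+p},\qquad
\Phi^u=\frac{(s-a)\theta-(a+p)I}{s+p}.
\]
This is \cite[Thm.~4.1]{jb}, without its restriction ${\rm Re}(a)\ge0$.
\end{exmp}

\subsection{Relation to Youla Parametrization}

It is suggested in \cite{jb}, and checked there for first-order subsystems, that the formulas contain a coprime factorization of the plant. In finite dimensions \eqref{eq:factors} confirms this in general, since
\[
(sI-A)F=B\chi,\qquad \chi-\hK F=I .
\]
Thus $(sI-A)^{-1}B=F\chi^{-1}$ is the right coprime factorization of \cite{nett}. The usual way to pass from factors to closed loops is to build a doubly coprime factorization, invoke the Youla theorem, and convert the result as in \cite[Thm.~3]{zheng}. None of these steps is needed here. The Bezout identity above has constant coefficients, and the same coefficients recover $\theta$ from $\Phi^u$ and $\Phi^x$.

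\section{Locally $n$\textsuperscript{th} Order Systems: A Pole-Placement Approach}\label{sec:nth}

Consider first a single subsystem of order $r$ with $m$ inputs, in the form assumed in \cite{jb}:
\begin{equation}\label{eq:canon}
A+I=\begin{bmatrix}
-a_1I_m&\cdots&-a_{r-1}I_m&-a_rI_m\\
I_m& & &0\\
 &\ddots& &\vdots\\
 & &I_m&0
\end{bmatrix},
\end{equation}
with scalars $a_1,\dots,a_r$ and $B=\begin{bmatrix}I_m&0&\cdots&0\end{bmatrix}^T$.

\begin{thm}[{\cite[Thm.~5.3]{jb}}]\label{thm:main}
Let $(A,B)$ have the form \eqref{eq:canon}. Define an $r\times r$ block matrix $L$, a block column $F$, a block row $\eta$, and a single block $\chi$ by
\begin{equation}\label{eq:explicit}
\begin{aligned}
L_{\ell k}&=\begin{cases}(s+1)^{-(\ell+1-k)}I_m, & \ell\ge k,\\ 0,&\ell<k,\end{cases}\\
F_\ell&=(s+1)^{-\ell}I_m,\\
\eta_k&=\sum_{\ell=k}^r\frac{a_\ell}{(s+1)^{\ell+1-k}}\,I_m,\\
\chi&=\Big(1+\sum_{\ell=1}^r\frac{a_\ell}{(s+1)^\ell}\Big)I_m .
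\end{aligned}
\end{equation}
Then $K$ is stabilizing if and only if $\Phi^x=F\theta+L$ and $\Phi^u=\chi\theta+\eta$ for some $m\times mr$ matrix $\theta\in\oRs$. This $\theta$ is unique, and every such $\theta$ arises from a proper rational controller.
\end{thm}

\begin{IEEEproof}
Take
\begin{equation}\label{eq:gain}
\hK=\begin{bmatrix}a_1I_m&\cdots&a_rI_m\end{bmatrix}.
\end{equation}
Adding $B\hK$ cancels the first block row of \eqref{eq:canon}. So $\hA=S-I$, where $S$ is the downward block shift. As $S^r=0$, the matrix $\hA$ is Hurwitz and
\[
(sI-\hA)^{-1}=\sum_{j=0}^{r-1}\frac{S^j}{(s+1)^{j+1}} .
\]
This is the matrix $L$ of \eqref{eq:explicit}. Its first block column $LB$ is $F$, and multiplying by \eqref{eq:gain} gives $\hK L=\eta$ and $I+\hK F=\chi$. Lemma~\ref{lem:main} applies.
\end{IEEEproof}

\begin{exmp}
A vehicle in the platoon model of \cite{jb} obeys $\ddot\xi=u+w$ and has state $x=[\,\dot\xi+\xi\;\;\;\xi\,]^T$, so that $a_1=-2$ and $a_2=1$. Then $\hK x=-2\dot\xi-\xi$ is the critically damped proportional-derivative law, and $\theta$ is the closed-loop map to $u+2\dot\xi+\xi$.
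\end{exmp}

\begin{rem}
For $m>1$ the form \eqref{eq:canon} is a restriction; for instance, it forces $m$ to divide the state dimension. It was used only to write out the entries \eqref{eq:explicit}. Lemma~\ref{lem:main} itself applies to every finite-dimensional stabilizable pair $(A,B)$, in its original coordinates.
\end{rem}

\subsection{Spatially-Invariant Networks}

Now place a copy of the subsystem \eqref{eq:canon} at each site:
\begin{equation}\label{eq:inv}
\dot x_n=Ax_n+B_1w_n+Bu_n,\qquad n\in\G .
\end{equation}

\begin{thm}[{\cite[Thm.~5.4]{jb}}]\label{thm:inv}
Let $\G=\Z_N$ or $\Z$, and let $F,L,\chi,\eta$ be given by \eqref{eq:explicit}. A spatially-invariant controller is stabilizing for \eqref{eq:inv} if and only if there are $\theta_n\in\oRs$ with
\begin{equation}\label{eq:kernel}
\Phi^x_n=F\theta_n+\delta_{n0}L,\qquad
\Phi^u_n=\chi\theta_n+\delta_{n0}\eta
\end{equation}
for all $n\in\G$, where $\delta$ is the Kronecker delta. The two closed loops have band size $M$ if and only if $\theta$ does. Every $\theta\in\oRs$ of finite band size arises from a proper spatially-invariant controller.
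\end{thm}

\begin{IEEEproof}
Apply Lemma~\ref{lem:main} with the gain \eqref{eq:gain} at each site. The four factors are pointwise, so \eqref{eq:pointwise} turns \eqref{eq:param} into \eqref{eq:kernel}. The claim on band size follows from \eqref{eq:kernel} and $\theta_n=\Phi^u_n-\hK\Phi^x_n$.
\end{IEEEproof}

\section{Closed-Loop Parametrizations for Spatially-Varying Networks}\label{sec:varying}

Finally, let the subsystems differ from site to site:
\begin{equation}\label{eq:var}
\dot x_n=A^{(n)}x_n+B_1^{(n)}w_n+B^{(n)}u_n,\qquad n\in\Z_N .
\end{equation}
Each pair $(A^{(n)},B^{(n)})$ has the form \eqref{eq:canon}, with its own order and coefficients. A superscript $(n)$ marks the matrices \eqref{eq:explicit} and \eqref{eq:gain} of site $n$.

\begin{thm}[{\cite[Thm.~6.2]{jb}}]\label{thm:var}
A controller is stabilizing for \eqref{eq:var} if and only if there are $\theta_{ij}\in\oRs$ with
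\begin{equation}\label{eq:blocks}
\begin{aligned}
\Phi^x_{ij}&=F^{(i)}\theta_{ij}+\delta_{ij}L^{(i)},\\
\Phi^u_{ij}&=\chi^{(i)}\theta_{ij}+\delta_{ij}\eta^{(i)}
\end{aligned}
\end{equation}
for all $i,j\in\Z_N$. Every $\theta\in\oRs$ arises from a proper rational controller. For $i\ne j$, the block $\theta_{ij}$ vanishes if and only if both $\Phi^x_{ij}$ and $\Phi^u_{ij}$ vanish.
\end{thm}

\begin{IEEEproof}
Apply Lemma~\ref{lem:main} with $\hK=\diag\{\hK^{(n)}\}$. The four factors are block diagonal, so \eqref{eq:blocks} is the $(i,j)$ block of \eqref{eq:param}. The last claim follows from \eqref{eq:blocks} and $\theta_{ij}=\Phi^u_{ij}-\hK^{(i)}\Phi^x_{ij}$.
\end{IEEEproof}

\begin{exmp}
Let $\dot x_n=a_nx_n+w_n+b_nu_n$ for $n\in\Z_N$, with $b_n\ne0$. Put $p_n=-a_n$ if ${\rm Re}(a_n)<0$, and $p_n=1$ otherwise. With $\hK=\diag\{-(a_n+p_n)/b_n\}$, Lemma~\ref{lem:main} gives
\[
\Phi^x_{ij}=\frac{b_i\theta_{ij}+\delta_{ij}}{s+p_i},\quad
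\Phi^u_{ij}=\frac{s-a_i}{s+p_i}\theta_{ij}-\frac{\delta_{ij}(a_i+p_i)}{b_i(s+p_i)} .
\]
This is \cite[Thm.~6.1]{jb}, with one misprint corrected.\footnote{At sites with ${\rm Re}(a_i)\ge0$, the arXiv version has an extra factor $1/b_i$ in the coefficient of $\theta_{ij}$ in $\Phi^u_{ij}$. For one site with $a=0$ and $b=2$ this would give $s\Phi^x-2\Phi^u=1+s\theta/(s+1)$, whereas \eqref{eq:cl} requires the value $1$.}
\end{exmp}

\section{Conclusion}

The parametrization of Jensen and Bamieh follows from the identity \eqref{eq:key} and the resolvent of a nilpotent shift. The pair $(L,\eta)$ is the closed loop of a decentralized pole-placing gain, and $\theta$ is the response of the part of the input that this gain does not supply. Lemma~\ref{lem:main} also applies to finite stabilizable networks with coupled dynamics. There $L$ need not be sparse, and we make no claim that sparsity of the closed loops reduces to sparsity of $\theta$.

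\end{document}
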